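\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lanes}{\mathcal{L}}
\newcommand{\LP}{\mathrm{LP}}

\title{Tree-Sized Communication Bounds for Near-Optimal Agreement Among Integrator-Chain Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that plan on dispersive trees can negotiate by trading single
command sequences, and can certify the outcome up to a gap that is known
only afterwards. This paper determines how much communication it takes,
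in the worst case, to remove that gap. We consider $N\ge2$ ball robots
with integrator-chain dynamics of order $r$ in dimension $d\ge2$. They
minimize a sum of Lipschitz costs over a horizon $T$ under time-varying
state constraints, and must come within $NT\rho$ of every solution that
is robust at the resolution $\rho$. A dispersive tree at this resolution
has $O(T^{d+1}\rho^{-dr})$ nodes, each labeled by a command of
$O(1/\rho)$ bits. When only the costs are private, deterministic
protocols need $\Theta(NT^{d+1}\rho^{-dr})$ bits, or one per node. When
the free regions of the state space are private too, the complexity is
$\Theta(NT^{d+1}\rho^{-dr-1})$, or one labeled tree per robot, even with
randomness and unlimited interaction. With private constraints on whole
unit-time trajectory segments, it is $NT^{d+1}2^{\Theta(\rho^{-1/r})}$.
If computation is free, one simultaneous broadcast attains each bound.
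With private free regions, a negotiation that sends one command sequence
per robot and pass therefore needs $\Omega(T^{d}\rho^{-dr})$ passes in
the worst case, whatever prices it uses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper studies how much the robots of a team must tell each other to
agree on collision-free trajectories of nearly least total cost. Each
robot knows its own objective and constraints, and the robots interact
only through the separation of their bodies. We look for bounds that
apply to every decentralized planner and that are tight in the team
size, the horizon, and the resolution.

The question comes from the dispersive tree agreements of Deshpande,
Edwards, and How~\cite{dta}. In their protocol, WarpWeaver, every robot
searches a pruned tree of command sequences~\cite{dft} under common
rents on the shared space. The trees stay onboard, and only the best
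sequence of each search is broadcast. At quiescence, the committed
agreement costs at most
\begin{equation}
\label{eq:source}
  \Phi(\text{any robust solution})+L_\Phi\,\rho+\Gamma ,
\end{equation}
where $\rho$ is the search resolution, $L_\Phi$ is a Lipschitz constant
of the joint cost $\Phi$, and $\Gamma$ is the excess of the agreement
over a linear relaxation~\cite[Prop.~5]{dta}. An agreement that meets
\eqref{eq:source} without $\Gamma$ always exists~\cite[Prop.~1]{dta},
and $\Gamma\le0$ was observed at all $1502$ quiescent iterations of the
reported simulations. One may therefore hope that a finer analysis,
stronger rows, or better prices would remove $\Gamma$ while the messages
stay much smaller than the trees.

We show that this is impossible in the worst case, already for two
robots with single-, double-, or triple-integrator dynamics. On the
motion planning problem of~\cite[Ex.~1]{dta}, the number of bits per
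robot that is necessary and sufficient equals, up to a constant factor,
the size bound of a dispersive tree with all of its command labels. The
bound grows with the dimension of the full state, although the robots
interact only through their positions.

\smallskip
For ball robots with integrator-chain dynamics and a sum of costs, we
contribute the following.

\noindent$\bullet$~\textbf{The gap at fine resolution.} We show that the
quiescent relaxation of~\cite{dta} is, up to the resolution, no larger
than the cost of individually robust trajectories that may collide
freely after the first time window (Proposition~\ref{prop:collapse}).
Refinement alone thus does not remove $\Gamma$.

\noindent$\bullet$~\textbf{Tight communication bounds.} We determine the
deterministic complexity when only costs are private
(Theorem~\ref{thm:cost}). We determine both the deterministic and the
randomized complexity when time-varying free spaces are private
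(Theorem~\ref{thm:free}) and, up to the constant in an exponent, when
general window predicates are private (Theorem~\ref{thm:window}).

\noindent$\bullet$~\textbf{A limit on every negotiation.} With private
free spaces, we show that trading one command sequence per robot and
pass takes, in the worst case, as many passes as the size bound for the
last level of a tree. Stopping earlier can lose $\Omega(NT)$
(Corollary~\ref{cor:passes}).

\smallskip
Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:problem} sets up the problem and the communication
model, and Section~\ref{sec:trees} recalls the facts that we use about
dispersive trees. Section~\ref{sec:main} states the results, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Work}
\label{sec:related}

Our results draw on three lines of work.

\subsection{Communication in Multi-Robot Systems}

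Klavins~\cite{klavins} and Mart\'inez et al.~\cite{martinez} study how
the communication of coordination schemes scales with the team.
Wong~\cite{wong} defines a communication complexity for controllers with
private inputs, and Tsitsiklis and Luo~\cite{tl} bound the bits needed to
minimize a sum of two private convex functions. Recently,
Aono~\cite{aono} showed that cellular machines for exact-arrival path
finding need information from both directions of time. We know of no
earlier bound on the bits needed for near-optimal collision avoidance in
terms of horizon, resolution, and order of the dynamics.

\subsection{Pricing and Column Generation}

Multi-agent path finding has been treated as a combinatorial
auction~\cite{amir} and by branch-and-cut-and-price~\cite{lam}. Klein and
Young~\cite{ky} bound the number of oracle calls of Dantzig--Wolfe
methods for fractional packing, and Zhang and Sandholm~\cite{zs} give
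exponential lower bounds for the double oracle method. These bounds
restrict the algorithm or its access to the input, whereas ours only
count bits. It is classical that pairwise packing rows admit the
all-halves solution~\cite{nt}. Proposition~\ref{prop:collapse} carries
that observation over to trajectories.

\subsection{Lower Bounds for Allocation}

The closest antecedent is the work of Nisan and Segal~\cite{ns}, who
show that a protocol for efficient allocation must reveal supporting
prices. We borrow their use of complementary valuations as a fooling
set, and the standard reduction from set
disjointness~\cite{ks,razborov}. An auction permits arbitrary values on
arbitrary bundles. A robot can claim only the region swept by a smooth
motion, and its body is far larger than the resolution. The new part of
our proofs is a set of maneuvers by which collision avoidance forces two
such robots to choose the same place, the same time, and the same full
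state, with only a constant-factor loss in the number of choices.

\section{Problem Formulation}
\label{sec:problem}

Fix $d\ge2$ and $r\ge1$. We write $\|\cdot\|$ for the maximum norm,
$|\cdot|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the coordinate
vectors of $\R^d$. Robot $i$ is a ball of unit diameter with position
$p^i\in\R^d$ and dynamics
\[
  (p^i)^{(r)}=u^i,\qquad \|u^i\|\le2 .
\]
Its state is $x^i=(p^i,\dot p^i,\dots,(p^i)^{(r-1)})\in\R^{dr}$. A
trajectory is \emph{$M$-smooth} if its derivatives of orders $1,\dots,r$
have norm at most $M$. From public initial states, and over an integer
horizon $T$, the team solves
\begin{equation}
\label{eq:jocp}
\begin{aligned}
  \min\ \ &\Phi=\textstyle\sum_i J_i(x^i),\quad
   J_i(x^i)=\sum_{k<T}\varrho^i_k\bigl(x^i|_{[k,k+1]}\bigr)\\
  \text{s.t.}\ \ &g^i_k\bigl(x^i|_{[k,k+1]}\bigr)\ge0
   \qquad\forall\,i,\ \forall\,k,\\
  &|p^i(t)-p^j(t)|\ge1\qquad\forall\,i\ne j,\ \forall\,t .
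\end{aligned}
\end{equation}
The stage costs $\varrho^i_k$ and the predicates $g^i_k$ are
$1$-Lipschitz in the supremum metric on continuous state curves over the
window $[k,k+1]$. This is a special case of the joint problem
of~\cite{dta}, with $L_\Phi=NT$. We distinguish three nested classes of
instances by what a robot alone knows.

\smallskip
\noindent(i) \textbf{Private costs:} Each stage cost is a private
function of the state at the end of its window. The predicates express
$x^i(t)\in\X^i(t)$ for public closed free spaces
$\X^i(t)\subseteq\R^{dr}$, through the infimum over the window of the
signed distance to the complement.

\smallskip
\noindent(ii) \textbf{Private free spaces:} As in (i), but the free
spaces are private as well.

\smallskip
\noindent(iii) \textbf{Private window predicates:} The stage costs and
the predicates are arbitrary and private.

\begin{definition}[Robust solutions and success]
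A solution is \emph{$\rho$-robust} if it is $1$-smooth, has
$g^i_k\ge2\rho$ for all $i,k$, and keeps all distances at least
$1+2\rho$. The team \emph{succeeds with tolerance $\Delta$} if its
trajectories are feasible and cost at most $\Delta$ more than every
$\rho$-robust solution. Nothing is required if there is no such
solution. Unless stated otherwise, $\Delta=NT\rho$.
\end{definition}

Success is thus \eqref{eq:source} without $\Gamma$, for the smoothness
and erosion parameters $M=\varepsilon=1$ of~\cite{dta}. The margins agree
with those of~\cite[Prop.~1]{dta} up to a constant factor in $\rho$,
which affects none of our bounds.

\subsection{Communication Model}

A \emph{protocol} is a broadcast protocol in the usual
sense~\cite{kn}. The transcript so far determines who speaks next, and
its cost is the worst-case total number of bits sent. Computation is
free, and each robot outputs only its own trajectory. A randomized
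protocol has public coins and must succeed with probability at least
$2/3$ on every instance.

In a \emph{certificate scheme}, the robots instead receive one common
string. Each robot, from that string and its own data, either rejects or
outputs a trajectory. Every instance with a robust solution must have a
string that no robot rejects, and the team must succeed whenever no robot
rejects. The transcripts of a deterministic protocol form such a scheme.

All constants, including those in asymptotic notation, depend only on
$d$ and $r$. We assume $N\ge2$, $T\ge T_0$, and $\rho\le\rho_0$ for
suitable constants $T_0,\rho_0$, and no relation among $N$, $T$, and
$\rho$.

\section{Dispersive Trees and Their Negotiation}
\label{sec:trees}

A dispersive tree~\cite{dft,dta} extends $2$-smooth trajectories by
unit-time commands from a finite set $\A$. At each depth, it keeps one
node per state cell of side $s$. The set $\A$ must track admissible
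window trajectories to within a dispersion $\delta$, and the search
resolution is $\rho=\Theta(\delta+s)$. We take $\delta,s=\Theta(\rho)$.

Commands of $O(1/\rho)$ bits suffice. Let $\A$ consist of the inputs that
are constant, with a value in $\{\pm2\}^d$, on each of
$\lceil4/\delta\rceil$ equal pieces of the window. On each piece, choose
the signs opposite to the current error in $p^{(r-1)}$. This keeps that
error, and by integration all lower ones, below $\delta$. Counting cells
then gives a tree with
\begin{equation}
\label{eq:size}
\begin{aligned}
  &O(T^{d}\rho^{-dr}) &&\text{nodes at depth $T$},\\
  &O(T^{d+1}\rho^{-dr}) &&\text{nodes in all},\\
  &O(T^{d+1}\rho^{-dr-1}) &&\text{bits for its shape and labels}.
\end{aligned}
\end{equation}

WarpWeaver divides the state spaces into cells of diameter at most $S$,
and the windows into substeps of length $h$. A \emph{row} $\omega$ names
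a substep, two robots, and a cell for each, such that the two cells
contain colliding states. The linear relaxation over a pool $Q$ of
sequences allows these two occupancies a total weight of one. Its optimal
dual has rents $\mu_\omega\ge0$ and numbers $\pi_i$ with
\begin{equation}
\label{eq:dual}
  \LP(Q)=\textstyle\sum_i\pi_i-\sum_\omega\mu_\omega .
\end{equation}
Say that a trajectory $x$ of robot $i$ \emph{touches} a row that names
$i$ if it comes within $\rho$ of the cell of $i$ during the substep. Let
$\hat J_i$ be the least reduced cost in the priced tree of robot $i$, and
let $L_{\mathcal G}=2\sqrt d$ be a common Lipschitz constant of all
predicates. By~\cite[Prop.~4]{dta}, every $1$-smooth $x$ with
$g^i_k\ge L_{\mathcal G}\rho$ for all $k$ satisfies
\begin{equation}
\label{eq:priced}
  \hat J_i\le J_i(x)+T\rho
  +\sum_{\omega\text{ touched by }x}\mu_\omega-\pi_i .
\end{equation}
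At quiescence, all $\hat J_i\ge0$, and the gap of the committed agreement
$\mathbf c$ is $\Gamma=\Phi(\mathbf c)-\LP(Q)$.

\section{The Communication Cost of Near-Optimal Agreement}
\label{sec:main}

\subsection{Overview}

We first show in Section~\ref{sec:gap} that the gap $\Gamma$ survives
refinement. Sections~\ref{sec:cost} to~\ref{sec:window} then give the
cost of removing it in each class, and Section~\ref{sec:passes} converts
bits into passes.

The lower bounds share one device. The second robot of a pair is offered
the same kind of choices as the first, displaced by a public offset
$o(t)$ with $|o(t)|\ge1+2\rho$. Equal choices are always safe, and the
offset moves so that unequal choices collide. Long straight sweeps
compare positions at the scale of the horizon. An orbit at grazing
distance compares all $dr$ components of the state at the scale of
$\rho$.

\subsection{The Gap at Fine Resolution}
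\label{sec:gap}

A robot that divides its weight between two nearby copies of a trajectory
contributes at most one half to any row. The rows then no longer keep the
robots apart.

\begin{proposition}
\label{prop:collapse}
There is a constant $C$ such that the following holds for every instance
of \eqref{eq:jocp}, with $\eta:=\rho+S+h$. Let $x^1,\dots,x^N$ be
$(1-C\eta)$-smooth trajectories from the initial states, with all
$g^i_k\ge C\eta$ and with distances at least $1+C\eta$ on $[0,1]$. No
separation is assumed after time $1$. Then, at quiescence,
\[
  \Gamma\ \ge\ \Phi(\mathbf c)-\textstyle\sum_iJ_i(x^i)-C\,NT\eta .
\]
\end{proposition}

At fine resolution, $\Gamma$ thus contains all the cost that the
agreement adds to such solo trajectories, even if the agreement is
optimal. This is consistent with the observations of~\cite{dta}, whose
cells are comparable in size to the robots.

\subsection{Private Costs}
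\label{sec:cost}

Without $\Gamma$, a certificate needs about one bit for each node counted
in \eqref{eq:size}, whatever kind of prices it is made of.

\begin{theorem}
\label{thm:cost}
In class (i), the least cost of a deterministic protocol and the least
worst-case string length of a certificate scheme are both
\[
  \Theta\bigl(N\,T^{d+1}\rho^{-dr}\bigr).
\]
Every randomized protocol costs $\Omega(N\,T^{d}\rho^{-dr})$.
\end{theorem}

\subsection{Private Free Spaces}
\label{sec:free}

Our main result matches the last line of \eqref{eq:size}.

\begin{theorem}
\label{thm:free}
In class (ii), the least cost of a protocol, deterministic or randomized,
is
\[
  \Theta\bigl(N\,T^{d+1}\rho^{-dr-1}\bigr).
\]
For a constant $c>0$, the lower bound holds even with the tolerance
$cNT$, when the costs are terminal distances to public goal regions, and
when a $\rho$-robust solution is public.
\end{theorem}

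The hard instances are thus of the form of~\cite[Ex.~1]{dta}. Their
robust solutions end at rest, and the public solution serves as the
fallback that recursive feasibility asks for.

The last factor $1/\rho$ is the delicate one. An orbit takes constant
time, so the robots cannot be compared at each of $1/\rho$ instants. We
instead let two lattices of tubes slide past each other in the state
space, joined by private one-way passages. The tubes in which a robot
starts and ends then identify the instant at which it crossed, and two
orbits compare both.

\subsection{Private Window Predicates}
\label{sec:window}

In the full generality of \eqref{eq:jocp}, polynomially many trees in
$1/\rho$ no longer suffice.

\begin{theorem}
\label{thm:window}
In class (iii), the least cost of a protocol, deterministic or
randomized, is
\[
  N\,T^{d+1}\,2^{\Theta(\rho^{-1/r})}.
\]
The lower bound holds under the same three relaxations as in
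Theorem~\ref{thm:free}.
\end{theorem}

The exponent is the metric entropy of the position curves. For $r\ge2$ it
is of lower order than the $1/\rho$ bits that we used for a command,
because a robot need not reveal how its derivatives behave inside a
window.

\subsection{Consequences for Negotiation}
\label{sec:passes}

A command sequence takes $O(T/\rho)$ bits. Dividing the bounds of
Theorems~\ref{thm:free} and~\ref{thm:window} by $O(NT/\rho)$ gives the
following.

\begin{corollary}
\label{cor:passes}
Let a negotiation proceed in synchronous passes, in each of which every
robot broadcasts $O(T/\rho)$ bits. Suppose that it succeeds with the
tolerance $cNT$, with probability at least $2/3$, on every instance of
the class. Then its worst-case number of passes is
$\Omega(T^d\rho^{-dr})$ in class (ii), and $T^d\,2^{\Omega(\rho^{-1/r})}$
in class (iii).
\end{corollary}

Prices, cuts, and branching decisions computed from the broadcast history
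are free in this count, at any precision. The corollary covers WarpWeaver
run in lockstep with deterministic solvers and the command sets of
Section~\ref{sec:trees}. Indeed, the costs of the hard instances are
public, so its rents and endorsements are functions of the pool.

\begin{remark}
For $r=1$, the free spaces of Theorem~\ref{thm:free} describe ordinary
moving obstacles in the configuration space. For $r\ge2$, they also
constrain derivatives. The bound $\Omega(NT^{d+1})$ holds for every $r$
with constraints on positions alone (Appendix~\ref{app:free}).
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case communication that integrator-chain robots
need to meet the guarantee of dispersive tree agreements without its gap
term. With private time-varying free spaces, each robot must on average
send as many bits as the size bound of its tree, and neither interaction
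nor randomness saves more than a constant factor. A guarantee for a
lighter negotiation must therefore keep a gap term or restrict the
instances.

Our results have three limitations. The hard instances use carefully
timed constraints, and say nothing about static or typical scenes. The
matching protocols ignore computation. Finally, two cases remain open:
the randomized bounds in class (i) differ by a factor $T$, and we do not
know the exponent of $\rho$ when $r\ge2$ and only positions are
constrained.

\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:collapse}}

Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on
$[1,\infty)$. Let $C_\chi$ bound its derivatives of orders $0,\dots,r$.
Let $\tilde x^i$ have the position $p^i+3\eta\chi e_1$, so that
$\|\tilde x^i-x^i\|\le3C_\chi\eta$ at all times. For $C$ large,
\eqref{eq:priced} applies to both $x^i$ and $\tilde x^i$. Average these
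two inequalities and sum over $i$. We claim that every rent gets a
coefficient of at most one.

Consider a row after time $1$. If both copies of one robot touched it,
they would be within $2\rho+S$ of each other at two times of the substep.
This gives $3\eta\le2\rho+S+h$, which is false. Each of the two robots
thus contributes at most $1/2$.

Consider a row before time $1$. If a copy of each of its robots $i,j$
touched it, then at the start of the substep $x^i$ and $x^j$ would be
within $(1+3C_\chi)\eta$ of all points of their respective cells. Their
distance would be below $1+2\sqrt d\,(1+3C_\chi)\eta$, which is excluded
for $C$ large. So only one robot contributes.

By the claim and \eqref{eq:dual},
\[
  \LP(Q)+\textstyle\sum_i\hat J_i
  \le\sum_iJ_i(x^i)+NT(\rho+3C_\chi\eta).
\]
As all $\hat J_i\ge0$, the proposition follows.

\subsection{Proof of the Upper Bounds}

Each protocol is one simultaneous broadcast, after which all robots apply
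the same selection rule. The states of a $2$-smooth trajectory lie in a
public box with $d$ sides of length $O(T)$ and $d(r-1)$ sides of length
$O(1)$. A grid of spacing $\Theta(\rho)$ in this box has
$O(T^d\rho^{-dr})$ points.

\smallskip\noindent\emph{Class (i).} Use the spacing $\rho/8$. For each
window, a robot subtracts from its stage cost the value at one grid
point, and rounds the result at all grid points to multiples of $\rho/8$.
Adjacent values differ by at most two multiples. Sending the differences
along a spanning tree of the grid takes $O(1)$ bits per point. This
determines each stage cost to within $\rho/4$, up to an irrelevant
constant. The robots select a feasible $1$-smooth solution of least
approximate cost, and lose at most $NT\rho/2$.

\smallskip\noindent\emph{Class (ii).} In addition, divide time into
$O(T/\rho)$ intervals $I$ of length at most $\rho/2$. For each grid point
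$y$ and each $I$, robot $i$ sends one bit, telling whether the ball of
radius $\rho$ about $y$ lies in $\X^i(t)$ for all $t\in I$. The marked
balls form a public subset of the free space.

This subset contains every robust trajectory $x$. Indeed, $x$ is
$1$-Lipschitz in time, so some $y$ is within $5\rho/8$ of $x(t)$
throughout $I$, and the margin $2\rho$ shows that $(y,I)$ is marked. The
robots proceed as in class (i) with the public subsets.

\smallskip\noindent\emph{Class (iii).} Use a grid of spacing $c'\rho$
through the initial state. Round a robust trajectory to the grid at
integer times, by adding a Hermite polynomial of degree $2r-1$ on each
window. For a small constant $c'$, the result is $2$-smooth and its state
moves by at most $\rho/(4\sqrt d)$. It therefore obeys its predicates.

The $2$-smooth position curves on $[0,1]$ that start at the origin have a
$\rho/4$-net $\mathcal N$, in the Euclidean supremum distance, with
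$\log|\mathcal N|=O(\rho^{-1/r})$~\cite{kt}. An \emph{entry} consists of
a window, grid states $y,y'$ with $\|y-y'\|\le2$, and a \emph{nominal
curve}, which is a member of $\mathcal N$ translated by the position of
$y$. A \emph{witness} of the entry is a $2$-smooth window trajectory from
$y$ to $y'$ that obeys the predicate and stays within $\rho/4$ of the
nominal curve.

A robot reports which entries have witnesses. For each of them, it fixes
a witness whose cost is within $\rho/4$ of the infimum, and reports that
cost to within $\rho/4$, up to a constant per window. To do so, it sends
the costs of the constant curves at the grid states by differences, as in
class (i), and then $O(\log(1/\rho))$ bits per entry. The total per robot
is $T^{d+1}2^{O(\rho^{-1/r})}$.

The robots select chains of entries of least reported cost, among those
whose nominal curves keep distances at least $1+\rho/2$, and follow their
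witnesses. The result is feasible. The rounding of any robust solution
yields eligible chains, since its nominal curves are within $\rho/2$ of
that solution. The loss per robot and window is at most
$\rho/4+\rho/4+2\cdot\rho/4=\rho$.

\subsection{From Pairs to Teams}

We use the following theorem~\cite{ks,razborov}. Two parties who hold
subsets of an $n$-element set, promised to share at most one element,
need $\Omega(n)$ bits to decide with probability $2/3$ whether they share
one. This holds with public coins.

Let $K:=\lfloor N/2\rfloor$, so that $N\le3K$. Our teams consist of $K$
two-robot instances, translated so far apart that they cannot interact.
If $N$ is odd, we add one distant robot of zero cost.

\begin{lemma}
\label{lem:reduce}
Let $U$ be a set of $n$ elements, with $n$ above a constant, and let
$\gamma>0$. For all $A,B\subseteq U$, let there be a two-robot instance in
which the private data of the first robot depend only on $A$, and those
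of the second only on $B$. Suppose that it has a robust solution of cost
$V(A,B)$, and that each trajectory of the first robot determines a list
of at most $\sqrt n$ elements, such that every feasible solution costs

\noindent(a) at least $V(A,B)-\gamma/20$, and

\noindent(b) at least $V(A,B)+\gamma$ if $A\cap B\ne\emptyset$ and the
list misses $A\cap B$.

\noindent Then every randomized protocol for teams of these instances
with the tolerance $N\gamma/60$ costs $\Omega(Nn)$.
\end{lemma}

\begin{proof}
Take a disjointness input on $Kn-K+1$ elements. The two parties add $K-1$
new elements to both sets, apply a public random permutation, and cut the
result into $K$ blocks of size $n$. Each block defines a pair of robots.
One party simulates all first robots, and the other all second robots.
The first party then sends her lists, in $O(K\sqrt n\log n)$ bits, and
marks the listed elements that she holds. The second party accepts if he
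holds a marked element that is not new. Disjoint inputs are never
accepted.

Suppose that the inputs share an element, so that there are $K$ common
elements in all. Let $K'$ be the number of blocks that contain one. A
block contains none with probability at most $(1-1/K)^K\le1/e$, so
$\mathbb E K'\ge0.63K$. Let $F$ be the number of blocks whose list
contains one. On success, (a) and (b) give
\[
  \gamma(K'-F)-K\gamma/20\le N\gamma/60\le K\gamma/20 ,
\]
that is, $F\ge K'-K/10$. Hence
$\mathbb EF\ge\frac23\cdot0.53K\ge K/3$.

Given the permuted sets and the coins of the protocol, each common
element is equally likely to be the original one. It is therefore listed
with probability at least $1/3$. Three repetitions decide disjointness
with probability above $2/3$. For large $n$, the cost of the lists is
negligible against $Kn$.
\end{proof}

\subsection{Forcing Equal Choices}

The offset $o(t)$ is a public $\frac12$-smooth curve with
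$|o|\ge1+2\rho$. It rests at $o_0:=(1+2\rho)e_1$ unless we say otherwise.
We describe the second robot by its \emph{shifted} position $p^2-o$, and
state its costs and constraints in terms of the corresponding shifted
state. In these coordinates, both robots start at rest at the origin. If
they follow the same $\frac12$-smooth trajectory, with the margin $2\rho$
in their predicates, they form a robust solution.

Let $\ell:=1/(4d)$. The \emph{room} at a point, and the \emph{corridor}
along a segment, consist of the states whose position is within $\ell$ of
it in the maximum norm. If the first robot is in the room at $y$ and the
second in the room at $y'$ when $o=y-y'$, they collide, as
$2\sqrt d\,\ell<1$.

Each construction is a sequence of phases of integer duration. We
repeatedly use that a continuous trajectory cannot pass between closed
parts of the free space that stay a positive distance apart. We also use
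that a $\frac12$-smooth move from rest to rest over a distance $D$ takes
time $O(1+D)$. Every construction lasts at most $C_1W$, for an integer
parameter $W$ and a constant $C_1$. We set $W:=\lfloor T/C_1\rfloor$ and
keep the last free space for the remaining time.

\begin{lemma}[Sweeps]
\label{lem:sweep}
Call the points of $\{0,6,\dots,6(W-1)\}^d$ \emph{sites}. There are public
free spaces and an offset, of duration $O(W)$, after which every feasible
solution has both robots in the room at one common site. A robust
solution can bring both robots to rest at any site.
\end{lemma}

\begin{proof}
For $l=1,\dots,d$, use two phases. In the first, the free space consists
of the corridors along the segments
\[
  \{(z_1,\dots,z_{l-1},y,0,\dots,0):0\le y\le6W\},
\]
one for each choice of the first $l-1$ site coordinates. In the second,
it consists of the rooms at the sites $(z_1,\dots,z_l,0,\dots,0)$, and
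the offset visits all points $ye_l$ with $2\le|y|\le6W$. It passes between
these two segments along the sphere of radius $2$, which is connected
since $d\ge2$, and returns to $o_0$. Both phases take time $O(W)$.

By induction, the robots share their first $l-1$ coordinates. If they
chose $z_l\ne z_l'$, they would collide when $o=(z_l-z'_l)e_l$. Common
motion along the axes of the corridors is robust.
\end{proof}

We next compare the robots inside a room, using a local time and taking
the center of the room as the origin. Write $a\in\R^{dr}$ in blocks
$a_1,\dots,a_d\in\R^r$, one per spatial coordinate. Let $q_a$ be the
polynomial curve of degree below $r$ whose state at time $0$ is $a$, and
let $E(t)a$ be its state at time $t$. For a trajectory $x$, put
$\xi(t):=E(t)^{-1}x(t)$. Its position is then $q_{\xi(t)}(t)$, and
\begin{equation}
\label{eq:xi}
  \dot\xi_l=u_l\,v(t),\qquad
  v(t):=\Bigl(\tfrac{(-t)^{r-1}}{(r-1)!},\dots,-t,1\Bigr).
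\end{equation}

Choose a smooth curve $\nu$ on the unit sphere of $\R^d$ that equals
$e_1$ near its two ends. For each $l$, let it take the values
$\nu(t_j)=(-1)^je_l$ at some times $t_0<\dots<t_r$. Slow it down until it
is $\frac14$-smooth and has an integer duration $\tau$. An \emph{orbit}
is the offset $o=(1+2\rho)\nu$, run on $[-\tau,0]$ or on $[1,1+\tau]$.

Every nonzero polynomial curve $q$ of degree below $r$ has
$\nu\cdot q<0$ at some time of an orbit. Otherwise
$(-1)^jq_l(t_j)\ge0$ for all $j$. The divided difference of $q_l$ at
$t_0,\dots,t_r$ is zero, and its terms would all have one sign. So all
$q_l(t_j)$ would vanish, and $q_l=0$ for every $l$. By compactness, there
is a constant $c_0\in(0,1]$ such that, for every $a$, each orbit has a
time $t$ with
\begin{equation}
\label{eq:orbit}
  \nu(t)\cdot q_a(t)\le-c_0\|a\| .
\end{equation}

Let $C_0\ge1$ bound $\|E(t)\|$, $\|E(t)^{-1}\|$, and $|q_a(t)|/\|a\|$ on
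$[-\tau,1+\tau]$. We fix the remaining constants in this order.

\begin{itemize}
\item Set $\Lambda:=13C_0/c_0$.
\item Take $\beta>0$ small, with $2\beta C_0^2\le c_0$. All tubes below
consist of states of norm $O(\beta)$. For small $\beta$, they lie within
$\ell/2$ of the origin. Moreover, a Hermite polynomial joins any such
state to rest at the origin in one window, is $\frac12$-smooth, and stays
within $\ell/2$ of the origin.
\item Take $\sigma:=C_\sigma\rho$, with $\sigma\ge40C_0\rho$ and
$\sigma W\ge60T\rho$. This is possible because no duration depends on
$\sigma$. Set $w:=\sigma/10$.
\item Take $\rho_0$ so small that $\Lambda\sigma\le\beta/8$.
\end{itemize}

The \emph{lanes} are the points of
\[
  \lanes:=\Lambda\sigma\Z^{dr}\cap[-\beta,\beta]^{dr},
  \qquad|\lanes|=\Theta(\rho^{-dr}).
\]
The \emph{tube} about a curve $y(t)\in\R^{dr}$ is the set of states with
$\|\xi-y(t)\|\le w$. A trajectory with $\|\xi-y(t)\|\le w/2$ has a margin
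of at least $w/(2C_0)\ge2\rho$ in it.

\begin{lemma}[Orbits]
\label{lem:orbit}
Let $\zeta$ be any curve in $\R^{dr}$, and let $a\ne a'$ be lanes. If the
two robots stay in the tubes about $a+\zeta$ and $a'+\zeta$ during an
orbit, they collide.
\end{lemma}

\begin{proof}
Let $D:=\|a'-a\|\in[\Lambda\sigma,2\beta]$. The true relative position
$p^2-p^1$ is within $2C_0w$ of $o+q_{a'-a}$. At the time given by
\eqref{eq:orbit},
\begin{align*}
  |o+q_{a'-a}|^2&\le(1+2\rho)^2-2c_0D+C_0^2D^2\\
  &\le(1+2\rho)^2-c_0D .
\end{align*}
Hence $|p^2-p^1|\le1+2\rho-c_0\Lambda\sigma/4+C_0\sigma/5<1$.
\end{proof}

\subsection{Proof of the Lower Bounds of Theorem~\ref{thm:cost}}

Follow Lemma~\ref{lem:sweep} by $W$ \emph{slots}, each with the local time
interval $[-\tau-1,1]$. In the first and last window of a slot, the rooms
at the sites are free. On $[-\tau,0]$, only the tubes about the lanes of
each room are free, and the offset runs an orbit.

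By Lemmas~\ref{lem:sweep} and~\ref{lem:orbit}, the two robots of a
feasible solution have the same \emph{route} $(z,a^1,\dots,a^W)$, made of
a site and one lane per slot. Every route is realized by a robust
solution.

Distinct tubes are at least $(\Lambda\sigma-2w)/C_0\ge\sigma$ apart. Given
a binary table $f(z,k,a)$, charge a robot at the local time $0$ of slot
$k$ the smaller of $\sigma$ and its distance to the tubes with
$f(z,k,a)=0$. All other stage costs vanish. These costs are
$1$-Lipschitz. If the robots have the tables $f$ and $f'$, a route costs
exactly
\begin{equation}
\label{eq:route}
  \sigma\textstyle\sum_k(f+f')(z,k,a^k).
\end{equation}

\noindent\emph{Certificates.} Regard the tables of all $K$ first robots as
one table $f$. Require $f$ to vanish on one fixed lane, which leaves
$n=KW^{d+1}(|\lanes|-1)$ free entries. For two uniformly random tables
$f,g$, Hoeffding's inequality shows that fewer than $n/8$ entries have
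$f=0$ and $g=1$ with probability at most $e^{-n/32}$. So there is a family
of $2^{\Omega(n)}$ tables in which every ordered pair of distinct members
has at least $n/8$ such entries.

Let $\langle f,g\rangle$ be the instance that gives $f$ to the first
robots and $1-g$ to the second robots. Suppose that one string is
accepted on $\langle f,f\rangle$ and on $\langle g,g\rangle$, for
distinct members $f,g$. It is then accepted on $\langle f,g\rangle$ and
$\langle g,f\rangle$, and each robot repeats one of its earlier outputs.
All four outcomes are feasible, so they have the same routes. By
\eqref{eq:route}, the costs on the two mixed instances sum to
$2\sigma KW$. By symmetry, assume that the cost on $\langle f,g\rangle$
is at least $\sigma KW$.

On $\langle f,g\rangle$, the fixed lane always costs $\sigma$. At least
one eighth of the triples of pair, site, and slot have a lane of cost
zero. Choosing the best site for each pair gives a robust solution of
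cost at most $\frac78\sigma KW$. As
$\sigma KW/8>3KT\rho\ge NT\rho$, this contradicts success. The instances
$\langle f,f\rangle$ thus need distinct strings, one of which has length
$\Omega(n)=\Omega(NT^{d+1}\rho^{-dr})$.

\smallskip\noindent\emph{Randomized protocols.} Let $U$ be the set of
pairs $(z,a)$, so that $|U|=W^d|\lanes|\ge W^2$. Let $f(z,k,a)=0$ exactly
when $(z,a)\in A$, and define $f'$ from $B$ likewise. List the at most $W$
pairs on the route of the first robot. With $V$ the least cost of a route
and $\gamma:=\sigma W\ge60T\rho$, both conditions of
Lemma~\ref{lem:reduce} follow from \eqref{eq:route}. The lemma gives
$\Omega(NT^d\rho^{-dr})$.

\subsection{Proof of the Lower Bound of Theorem~\ref{thm:free}}
\label{app:free}

An \emph{arena} with a set $Y$ of keys consists of a public offset of
constant duration and, for each subset of $Y$, a constraint on motion
inside a room. It must have two properties.

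\smallskip
\noindent(P1) A trajectory that obeys the constraint uses one key of the
subset, and two robots that use different keys collide.

\smallskip
\noindent(P2) Each key has a $\frac12$-smooth trajectory, from rest to
rest at the center, with the margin $2\rho$ whenever the subset contains
that key.

\smallskip
\noindent\emph{Step one: an arena gives the bound $\Omega(NT^{d+1}|Y|)$.}
Let $U$ be the set of triples of a site, a slot $k\le W$, and a key. The
set $A$ or $B$ gives a robot a subset of $Y$ for each site and slot. Each
site $z$ has a \emph{waiting} room at $z$, an \emph{arena} room at
$z+2e_1$, and an \emph{exit} room at $z+4e_1$. After
Lemma~\ref{lem:sweep}, each of the $W$ slots has four phases of constant
duration. The free space at every site is as follows.

\begin{enumerate}
\item The exit room and the corridor from the waiting room to the arena
room are free.
\item The three rooms are free, and the offset visits $\pm2e_1$.
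\item The waiting and exit rooms are free, and the arena is run in the
arena room with the private subset.
\item The waiting room and the corridor from the arena room to the exit
room are free.
\end{enumerate}

Finally, only the waiting and exit rooms are free, and the exit rooms
travel by $200We_2$ in a $\frac12$-smooth move from rest to rest. They meet
no waiting room, since their first coordinates differ. The cost of each
robot is its terminal distance to the half-space $p_2\ge200W$.

Waiting at the origin throughout is a public robust solution of cost
$400W$. By (P2), an element of $A\cap B$ gives a robust solution of cost
zero. Let $V$ be $0$ if $A\cap B\ne\emptyset$, and $400W$ otherwise.

Now consider a feasible solution. If neither robot is ever in an arena
room during phase~2, both end in a waiting room, at a total cost of at
least $388W$. Otherwise, take the first slot in which one of them is. The
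other is then in the waiting room or the arena room of the same site, and
the visit to $\pm2e_1$ excludes the waiting room. By (P1), both use the
same key. So the site, slot, and key of the first arena of the first
robot form an element of $A\cap B$.

List this one element, and take $\gamma:=388W$. Condition (b) of
Lemma~\ref{lem:reduce} holds, and so does (a), because
$12W\le\gamma/20$. The lemma gives $\Omega(NW^{d+1}|Y|)$ with the
tolerance $N\gamma/60\ge cNT$. For $\rho_0\le c$, this covers the
tolerance $NT\rho$.

A room that is simply open or closed is an arena with one key. This gives
$\Omega(NT^{d+1})$ with constraints on positions alone.

\smallskip
\noindent\emph{Step two: an arena with $\Omega(\rho^{-dr-1})$ keys.} Let
$\alpha:=\min\{\beta/8,1/320\}$. For $\theta\in[0,\Lambda\sigma)^r$,
define
\begin{align*}
  \zeta_1(t)&:=\theta+\alpha\textstyle\int_0^tv,\\
  \zeta(t)&:=\bigl(\zeta_1(t),\,\sigma v(0),\,0,\dots,0\bigr).
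\end{align*}
The \emph{source} tubes are those about the lanes $a$, and exist on
$[-\tau,1]$. The \emph{sink} tubes are those about $b+\zeta(t)$ for
$b\in\lanes$, and exist on $[0,1+\tau]$. These tubes are pairwise
disjoint. In particular, the centers of a source and a sink differ by
$\sigma$ modulo $\Lambda\sigma$ in the last entry of the second block.

Consider the $\Theta(1/\rho)$ times $t_j:=j\Lambda\sigma/\alpha$, for
$j\ge1$, with $t_j+4\sigma\le1/20$. The intervals
$I_j:=[t_j,t_j+4\sigma]$ are disjoint. Call $j$ \emph{good} if
$\zeta_1(t_j)$ is within $w/4$ of a point
$\lambda_j\in\Lambda\sigma\Z^r$. For a uniformly random $\theta$, each $j$
is good with probability $(20\Lambda)^{-r}$. We fix a $\theta$ with
$\Omega(1/\rho)$ good indices.

The last entry of $\zeta_1(t_j)$ grows by $\Lambda\sigma$ with each step
in $j$, so the $\lambda_j$ are distinct. As $\|v\|=1$ on $[0,1]$, we also
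have $\|\lambda_j\|\le\Lambda\sigma+\alpha+w\le\beta/2$.

A key is a pair $(a,j)$ of a lane with $\|a\|\le\beta/2$ and a good index.
There are $\Omega(\rho^{-dr-1})$ keys. The key $(a,j)$ has the sink lane
\[
  b(a,j):=a-(\lambda_j,0,\dots,0),
\]
and it is determined by $a$ and $b(a,j)$. Its \emph{shuttle} exists on
$I_j$, and is the tube about
\[
  a+\Bigl(0,\ \tfrac14\textstyle\int_{t_j}^tv,\ 0,\dots,0\Bigr).
\]
On $[-\tau,1+\tau]$, the free space of the arena is the union of the
source tubes, the sink tubes, and the shuttles of the keys in the subset.
The whole room is free for one window before and one after. The offset
runs both orbits.

We verify (P1). Let $b=b(a,j)$. On $I_j$,
\begin{equation}
\label{eq:close}
  \|\zeta_1(t)-\lambda_j\|\le w/4+4\alpha\sigma\le w/2 .
\end{equation}
The centers of the shuttle and of the sink $b$ are thus within $\sigma$ of
$a$. The centers of all other tubes that exist on $I_j$ are at least
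$(\Lambda-1)\sigma$ from $a$. So these three tubes are isolated from the
rest.

Relative to $a$, the last entry of the second block is $0$ at the center
of the source, $(t-t_j)/4$ at that of the shuttle, and $\sigma$ at that of
the sink. Since $2w<\sigma/2$, the sink is disjoint from the other two
tubes on the first half of $I_j$, and the source is disjoint from the
other two on the second half. A trajectory can therefore pass from the
source to the sink, but not back.

Only sources exist before time $0$, and only sinks after time $1$. Hence a
trajectory that obeys the constraint crosses by exactly one shuttle
$(a,j)$. It is in the source $a$ during the first orbit, and in the sink
$b(a,j)$ during the second. By Lemma~\ref{lem:orbit}, two robots that do
not collide agree on both lanes, and so on the key.

We verify (P2). Steer to $\xi=a$ in the first window. Apply the input $0$
until $t_j$, the input $e_2/4$ on $I_j$, and the input $\alpha e_1$ until
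$1+\tau$. Then return to rest. By \eqref{eq:xi}, this trajectory follows
the center of the source, and then that of the shuttle.

We have $\|v(t)-v(0)\|\le1/20$ on $I_j$. Together with \eqref{eq:close},
this shows that the trajectory ends $I_j$ within $w/2$ of $b+\zeta$. By
\eqref{eq:xi}, its difference from $b+\zeta$ is constant from then on. It
thus has the margin $2\rho$ throughout. It is $\frac12$-smooth, since in
the tubes its input is at most $1/4$ and its state is $O(\beta)$.

Steps one and two give $\Omega(NT^{d+1}\rho^{-dr-1})$.

\subsection{Proof of the Lower Bound of Theorem~\ref{thm:window}}

By step one above, it suffices to give an arena with
$2^{\Omega(\rho^{-1/r})}$ keys. It lasts one window, with the offset at
rest at $o_0$. Fix a smooth function $\psi:\R\to[0,1]$, supported in
$(0,1)$, with $\psi(1/2)=1$. Let $\kappa:=3+4\sqrt d$. The keys are the
$m$-element subsets $H$ of $\{0,\dots,2m-1\}$, with the position curves
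\[
  f_H(t):=\kappa\rho\sum_{j\in H}\psi(2mt-j)\,e_1 .
\]
These curves are $\frac12$-smooth for a suitable
$m=\Theta(\rho^{-1/r})$, and there are $\binom{2m}{m}\ge2^m$ of them.

For this window of a slot, let $\mathcal F$ contain the constant curves at
the centers of all waiting and exit rooms. Let it also contain, at each
arena room, the translates of the curves $f_H$ for the keys that the robot
holds there. Take as the predicate of the window
\[
  g(x):=2\rho-\min_{f\in\mathcal F}\ \sup_t\|p(t)-f(t)\| .
\]
It is $1$-Lipschitz and confines the robot to the rooms. The curves of
$\mathcal F$ have the margin $2\rho$. This gives (P2), and keeps resting at
the centers of the other rooms robust.

A robot in the arena room that obeys the predicate stays within $2\rho$ of
one curve $f_H$, which is unique as $\kappa>4$. Suppose that the first
robot uses $H$ and the second uses $H'\ne H$. The two sets have equal size,
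so some $j$ lies in $H\setminus H'$. At the peak of bump $j$,
\[
  |p^2-p^1|\le1+2\rho-\kappa\rho+4\sqrt d\,\rho=1-\rho .
\]
This proves (P1), and hence the theorem.

\end{document}
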